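# Using One Inequality to Analyze Additive Expert Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Kolter and Maloof (2005) proved that their ensemble algorithm **AddExp** competes with an online learner restarted on each segment of a drifting data stream. They gave one analysis for discrete classes and another for continuous classes. We replace the two with a single short proof that has the same constants and hypotheses. It rests on the observation that their two rules for weighting a new expert are, up to a common factor, the two sides of one inequality. As a by-product, we obtain a loss bound for a threshold of zero, where the original logarithmic bound is infinite.

## 1. Introduction

An online learner receives examples $(\mathbf{x}_t,y_t)$, $t=1,\ldots,T$, and must predict each class $y_t$ before seeing it. If the classes form a finite set, we count mistakes. If they lie in $[0,1]$, we sum absolute errors. When the target concept drifts, old examples become misleading, and we would like to do nearly as well as a learner that was restarted at the right moments.

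The **AddExp** algorithm of Kolter and Maloof (2005) does this by adding a fresh copy of a base learner to a weighted ensemble whenever the ensemble predicts badly. Their main result (Corollaries 3.3 and 4.3 of that paper) concerns any segment that begins with such an addition. On it, the mistakes or loss of the ensemble are at most an explicit linear function of those of the base learner trained on that segment alone.

In this paper, we prove the discrete and continuous halves of this result at once. The original proofs are already elementary, and we keep their potential function, the total weight. The simplification is that only one analysis is needed, and the same estimate supplies both its upper and its lower bound. The proof is self-contained and lies entirely in Section 3.1. Sections 4 and 5 give extensions.

## 2. Background and Related Work

Comparing the total weight of an ensemble with the weight of one member is the method of Littlestone and Warmuth (1994), closely related to that of Vovk (1990). Freund and Schapire (1997) use it for **Hedge**. For a fixed pool of experts, Littlestone and Warmuth already treat voting and averaging through a common product bound on the total weight, and we follow them in this. That a weighted vote errs at most twice as much as its average voter is also standard (see, e.g., Germain et al., 2015; Masegosa et al., 2020).

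Herbster and Warmuth (1998) track a changing best expert by sharing weight, in one version only when loss is incurred. Growing ensembles were later studied by Hazan and Seshadhri (2009), Shalizi et al. (2011), and Mourtada and Maillard (2017). Their algorithms weight new experts differently from **AddExp**.

The closest work remains that of Kolter and Maloof (2005), whose proofs are the simplest we know of for the bounds considered here. Our one-step calculation is modeled on their continuous one. What we add is the common treatment of the two rules for new experts, which lets that calculation cover the discrete algorithm with no loss in the constants.

## 3. AddExp for Discrete and Continuous Classes

In this section, we describe the discrete algorithm **AddExp.D** and the continuous algorithm **AddExp.C** together (see Figure 1). At step $t$, expert $i$ has weight $w_{t,i}$ and predicts $\xi_{t,i}$, and the ensemble predicts $\hat y_t$. For the loss function $d$ given in the figure, write

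$$r_{t,i}=d(\xi_{t,i},y_t),\qquad \lambda_t=d(\hat y_t,y_t),\qquad W_t=\sum_i w_{t,i},\qquad E_t=\sum_i w_{t,i}\,r_{t,i}.$$

---

**Algorithm AddExp**

**Parameters:** $\beta,\gamma\in[0,1]$ and a threshold $\tau$.

**Initialization:** one expert, of weight 1.

**For** $t=1,\ldots,T$:

1. Collect the predictions $\xi_{t,i}$, output $\hat y_t$, and observe $y_t$.
2. Set $w_{t+1,i}=w_{t,i}\,\beta^{r_{t,i}}$ for every current expert.
3. If $\lambda_t\ge\tau$, add a fresh copy of the base learner with weight $b_t$.
4. Train all experts, including any new one, on $(\mathbf{x}_t,y_t)$.

| | **AddExp.D** | **AddExp.C** |
|---|---|---|
| Classes | a finite set | $[0,1]$ |
| Loss $d(u,y)$ | $1$ if $u\ne y$, else $0$ | $\lvert u-y\rvert$ |
| Prediction $\hat y_t$ | any class with the greatest total weight | $\sum_i w_{t,i}\xi_{t,i}/W_t$ |
| Threshold $\tau$ | $1$ | any value in $[0,1]$ |
| New weight $b_t$ | $\gamma W_t$ | $\gamma E_t$ |

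*Figure 1.* The two algorithms of Kolter and Maloof (2005).

---

The experts' predictions may be arbitrary. We take the total weight to be positive whenever the ensemble predicts, which is automatic if $\beta>0$. For parameters equal to zero, we read $0^0=1$, $\ln(1/0)=\infty$, and $0\cdot\infty=0$.

### 3.1. Analysis

Let $a=2$ for **AddExp.D** and $a=1$ for **AddExp.C**. We assume throughout that $\beta+a\gamma<1$, which is Kolter and Maloof's hypothesis in each case, and put

$$\delta=(1-\beta-a\gamma)/a\in(0,1].$$

**Theorem 3.1** *For any $1\le t_1<t_2\le T+1$,*

$$W_{t_2}\le W_{t_1}\prod_{t=t_1}^{t_2-1}(1-\delta\lambda_t).$$

*If an expert is added at step $t_1$ and suffers total loss $\ell$ before step $t_2$, then also*

$$W_{t_2}\ge \gamma\lambda_{t_1}\beta^{\ell}\,W_{t_1}.$$

**Proof** At every step,

$$\lambda_tW_t\le aE_t. \tag{1}$$

For an average, this is the triangle inequality $\lvert\sum_i w_{t,i}(\xi_{t,i}-y_t)\rvert\le E_t$. For a vote, either $\lambda_t=0$, or the weight $W_t-E_t$ on the true class is at most the weight on the winning wrong class, and so at most $E_t$.

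When an expert is added, its weight is $\gamma$ times one side of (1): the left side in **AddExp.D**, since then $\lambda_t=1$, and the right side in **AddExp.C**. Hence

$$\gamma\lambda_tW_t\le b_t\le\gamma aE_t. \tag{2}$$

The upper estimate in (2), the chord bound $\beta^r\le 1-(1-\beta)r$ for the convex function $\beta^r$ on $[0,1]$, and (1) give

$$W_{t+1}\le W_t-(1-\beta)E_t+\gamma aE_t=W_t-\delta aE_t\le(1-\delta\lambda_t)W_t,$$

whether or not an expert is added. Iterating proves the first claim. The lower estimate in (2) proves the second, because the expert added at step $t_1$ contributes $b_{t_1}\beta^\ell$ to $W_{t_2}$. □

It remains to take logarithms. Let $L_t=\sum_{s<t}\lambda_s$, which for **AddExp.D** is the number of mistakes before step $t$, and let

$$c=\ln\frac{2}{1+\beta+2\gamma}\ \text{ for }\textbf{AddExp.D},\qquad c=1-\beta-\gamma\ \text{ for }\textbf{AddExp.C}.$$

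**Corollary 3.2** *For any $1\le t_1<t_2\le T+1$,*

$$L_{t_2}-L_{t_1}\le\frac{\ln(W_{t_1}/W_{t_2})}{c}.$$

*If an expert is added at step $t_1$ and suffers total loss $\ell$ before step $t_2$, then*

$$L_{t_2}-L_{t_1}\le\frac{\ell\ln(1/\beta)+\ln(1/\gamma)+\ln(1/\tau)}{c}.$$

**Proof** We have $1-\delta\lambda_t\le e^{-c\lambda_t}$. For **AddExp.D** this is an equality, as $\lambda_t\in\{0,1\}$ and $1-\delta=e^{-c}$. For **AddExp.C** it is $1-x\le e^{-x}$, as $\delta=c$. Substitute this into Theorem 3.1 and take logarithms, using $\lambda_{t_1}\ge\tau$ for the second bound. □

We now state the main result on concept drift. If the base learner is randomized, we compare runs that use the same random choices.

**Corollary 3.3 (Kolter & Maloof, 2005)** *Divide the input into consecutive segments $\mathcal S_1,\ldots,\mathcal S_k$, each beginning at a step on which an expert is added. Let $m_j$ (discrete case) or $\ell_j$ (continuous case) be the mistakes or loss of the base learner run on $\mathcal S_j$ alone. If $\beta+2\gamma<1$, the number of mistakes of **AddExp.D** on $\mathcal S_j$ is at most*

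$$\min\left\{|\mathcal S_j|,\ \frac{m_j\ln(1/\beta)+\ln(1/\gamma)}{\ln\big(2/(1+\beta+2\gamma)\big)}\right\}.$$

*If $\beta+\gamma<1$, the loss of **AddExp.C** on $\mathcal S_j$ is at most*

$$\min\left\{|\mathcal S_j|,\ \frac{\ell_j\ln(1/\beta)+\ln(1/\gamma)+\ln(1/\tau)}{1-\beta-\gamma}\right\}.$$

**Proof** The expert added at the start of $\mathcal S_j$ is the base learner run on $\mathcal S_j$, except that it is not charged for the first example. Its loss is therefore at most $m_j$ or $\ell_j$, and Corollary 3.2 applies, with $\tau=1$ in the discrete case. The bound $|\mathcal S_j|$ holds because $\lambda_t\le1$. □

### 3.2. Comparing the Proofs

Our two corollaries contain Theorems 3.1 and 4.1 and Corollaries 3.2, 3.3, 4.2, and 4.3 of Kolter and Maloof (2005). The original derivation carries out four steps separately for each algorithm: a recurrence for the total weight, its iteration, a lower bound from the new expert, and the passage to segments. Here each is done once. The two conditions on the parameters also become one, since the 2 in $\beta+2\gamma<1$ is the factor that voting costs in (1).

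Inequality (2) also corrects a harmless slip. In deriving their equation (5), Kolter and Maloof equate $\gamma E_t$ with $\gamma\lambda_tW_t$. These differ when experts of positive weight predict on both sides of $y_t$, but only the lower estimate in (2) is needed.

## 4. Removing the Threshold

The continuous bound requires a segment to begin with a loss of at least $\tau$, and its logarithmic term becomes infinite at $\tau=0$. In this section, we remove both restrictions under a stronger assumption, namely that the base learner does well wherever in the segment it is started. We count all the new experts instead of one, much as Herbster and Warmuth (1998) collect shared weight over several steps.

**Theorem 4.1** *Run **AddExp.C** with $\tau=0$, $\beta,\gamma>0$, and $\beta+\gamma<1$. Let $t_1<t_2$ be arbitrary, and suppose that each expert added at steps $t_1,\ldots,t_2-1$ suffers loss at most $\tilde\ell$ before step $t_2$. Then*

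$$L_{t_2}-L_{t_1}\le\frac{\tilde\ell\ln(1/\beta)+\ln(1/\gamma)}{1-\beta-\gamma}.$$

**Proof** Let $P_s=\prod_{t=s}^{t_2-1}(1-\delta\lambda_t)$, which is positive since $\delta<1$. Then $P_{t_2}=1$ and $\delta\lambda_s/P_s=1/P_s-1/P_{s+1}$. By (2) and Theorem 3.1, the expert added at step $s$ contributes at least

$$\gamma\beta^{\tilde\ell}\lambda_sW_s\ge\gamma\beta^{\tilde\ell}\,W_{t_2}\,\lambda_s/P_s$$

to $W_{t_2}$. Summing over $s=t_1,\ldots,t_2-1$ gives $\gamma\beta^{\tilde\ell}(1/P_{t_1}-1)\le\delta$. Since $\delta+\gamma\beta^{\tilde\ell}\le1$, it follows that

$$\gamma\beta^{\tilde\ell}\le P_{t_1}\le e^{-\delta(L_{t_2}-L_{t_1})}.$$

Taking logarithms completes the proof. □

## 5. Pruning and Other Losses

Deleting experts at the end of a step can only lower $W_{t+1}$. The bounds of Section 3.1 therefore hold under any pruning rule that keeps the comparison expert until its segment ends.

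The proof uses the absolute loss only through (1) and the fact that losses lie in $[0,1]$. Suppose we replace $d$ in **AddExp.C** by any $[0,1]$-valued loss that is convex in the prediction, such as the square loss. Jensen's inequality then gives (1) with $a=1$, and all the continuous bounds hold unchanged.

## 6. Concluding Remarks

We derived the mistake and loss bounds for **AddExp**, with their original constants, from one argument. The inequality $\lambda_tW_t\le aE_t$ shows that a new expert is heavy enough to serve as a comparator, yet light enough that the total weight still shrinks whenever the ensemble suffers loss. The gain is one of economy within the classical weighted-majority method. It would be interesting to know whether an equally short argument applies when $\beta$ and $\gamma$ are tuned online.
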